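\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{How Many Predictors Does Predictive Order Determination Need?\\ Minimax Gaps in Factor Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive order determination (POD) seeks the fewest leading coordinates of a learned representation that predict as well as all of them. In factor regression with $n$ observations and $p$ predictors, its conditions have been justified when $p\gg n^{1/2}$. This paper determines how far that requirement can be relaxed. We consider a fixed number $r\ge2$ of pervasive factors of distinct strengths and a $\beta$-H\"older link with $\beta>r/4$. The ratio of the factor density to the Gaussian density is bounded above and below and is $\gamma$-H\"older, $0\le\gamma\le1$. For known class parameters, moment-bounded errors and $p\ge\log n$, the smallest predictiveness gap at which the order can be recovered is of order $n^{-4\beta/(4\beta+r)}+p^{-\kappa}$. The exponent $\kappa$ is $\min\{\beta,1\}$ if the idiosyncratic errors are only uncorrelated with the factors, and $\min\{\beta,2\beta/(\beta+1-\gamma)\}$ if they are independent of the factors. It rises to $\min\{\beta,2\}$ with two known independent blocks of errors, and to $\beta$ with three. Whenever $\kappa<\beta$, the limit is one of identification and persists with infinitely many observations. We also give a three-block example in which POD loses its error control unless $p\gg n^{1/2}$, even with exact principal components and exact regression rules.
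\end{abstract}

\section{Introduction}\label{sec:intro}

A reduced representation is useful to the extent that it predicts. Yu, Wang, Liu and Zou (2026) turn this principle into a target for inference: the \emph{predictive order} $d^*$ is the first dimension at which the population risk stops falling. Their procedure, POD, estimates $d^*$ by comparing held-out risks on the scale $n^{-1/2}$. The representation that defines $d^*$ is latent, so the comparisons are made on a learned surrogate.

Their leading example is factor regression,
\begin{equation}\label{eq:model}
X=Bf+u\in\R^p,\qquad \E(Y\mid f,u)=m(f),\qquad f\in\R^r.
\end{equation}
Here the surrogate misses $f$ by about $p^{-1/2}$, however large $n$ is. We ask how much information about $d^*$ this error destroys.

\subsection{Motivating examples}

The answer depends on what is assumed about the idiosyncratic error $u$.

\begin{example}[Uncorrelated errors]
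If $Bf$ is merely the linear projection of $X$ on $f$, then $u$ is uncorrelated with $f$ but may contain weak nonlinear effects of $f$.
\end{example}

\begin{example}[Independent errors]
If $u$ is measurement noise, it may be taken independent of $f$. Its coordinates can still be weakly correlated in an unknown way.
\end{example}

\begin{example}[Separate sources]
If the predictors come from two or three instruments or surveys, errors from different sources may also be independent of one another.
\end{example}

The usual bound on the principal-component error has the same order in all three examples. The limits of order determination turn out to differ by powers of $p$.

\subsection{Limitations of existing guarantees}

Yu et al.\ (2026) assume that the fitted rule is within $o_P(n^{-1/4})$ of the oracle rule, which is their Condition (C2). In model \eqref{eq:model} they support it by requiring $\sqrt n/p\to0$ and a link of smoothness $\beta>r/2$; see their Sections 3.1 and B.3.1. These requirements are sufficient for their argument. Their analysis does not say whether POD needs them, or whether another procedure could resolve gaps of size $n^{-1/2}$ with fewer predictors. Prediction bounds cannot settle this, because deciding whether a factor matters does not require recovering its value for each observation.

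\subsection{Our contributions}

We work with a fixed number of pervasive factors with Gaussian-like density. The precise conditions are (F1)--(F4) below.

\begin{itemize}
\item \textbf{Lower bounds.} For large $p\ge\log n$, no procedure recovers the order at gaps below a constant multiple of
\begin{equation}\label{eq:delta}
\delta=n^{-4\beta/(4\beta+r)}+p^{-\kappa_J},
\end{equation}
with $\kappa_J$ as in Table~\ref{tab}. When $\kappa_J<\beta$, we construct two models with different orders and exactly the same law of $(X,Y)$.

\item \textbf{A matching selector.} For $\beta>r/4$ and known class parameters, one construction attains \eqref{eq:delta} in all four classes and controls overestimation in finite samples. Thus $\beta>r/2$ can be relaxed to $\beta>r/4$. The exponent in $p\gg n^{1/2}$ cannot be lowered for uncorrelated errors. For independent errors it can be halved when $\beta\ge2$ and $\gamma=1$, and going further takes three independent blocks.

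\item \textbf{The boundary for POD itself.} In one model from the most favorable class, POD with population principal components and exact regression rules keeps its level if and only if $\sqrt n/p\to0$.
\end{itemize}

\begin{table}[h]
\centering
\caption{The exponent $\kappa_J$, and the order of $p$ that is necessary and sufficient to resolve gaps of order $n^{-1/2}$. The last column takes $\beta\ge2$ and $\beta>r/4$.}\label{tab}
\small
\begin{tabular}{clll}
\toprule
$J$ & Idiosyncratic errors & $\kappa_J$ & Required $p$\\
\midrule
0 & uncorrelated with $f$ & $\min\{\beta,1\}$ & $n^{1/2}$\\
1 & independent of $f$ & $\min\{\beta,\,2\beta/(\beta+1-\gamma)\}$ & $n^{1/4+(1-\gamma)/(4\beta)}$\\
2 & also two independent blocks & $\min\{\beta,2\}$ & $n^{1/4}$\\
3 & also three independent blocks & $\beta$ & $n^{1/(2\beta)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature}

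The condition $\sqrt n/p\to0$ goes back to Bai and Ng (2006) in linear factor-augmented regression. Gon\c{c}alves and Perron (2014) describe the coefficient bias of order $1/p$ that matters when it fails, and our term $p^{-2}$ can be read as the square of such a bias. Fan and Gu (2024) treat nonparametric links, with prediction bounds that contain a term $1/p$. For independent errors and $\beta>1$, the term $p^{-\kappa_J}$ is smaller than this. Chakraborty and Dunson (2026) study how ambient dimension helps in density estimation, and Farn\`e (2026) studies the detection of an additional factor from a covariance matrix. Our target instead concerns the response.

The first term of \eqref{eq:delta} is the classical nonparametric testing rate (Ingster and Suslina, 2003), and our proof of that part of the lower bound is theirs. Lundborg et al.\ (2024) attain this rate for conditional mean independence with observed covariates. The contribution here is the second term and its attainment together with the first.

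Several tools come from the measurement-error literature. Chesher (1991) showed that small errors bias a regression through the score of the latent density. Hiding a signal at high frequency is standard in deconvolution (Fan and Truong, 1993), and the special role of Gaussian latent variables is due to Reiers\o l (1950). Identification from replicates goes back to Kotlarski (1967), and identification of loadings from three blocks to Anderson and Rubin (1956). Our polynomial correction follows Hausman et al.\ (1991); see Evdokimov and Zeleneev (2023) for related corrections under shrinking errors. To our knowledge, the minimax dependence on $p$ in Table~\ref{tab} has not been determined before.

\subsection{Structure}

Section~\ref{sec:method} defines the model classes and the selector. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} discusses their scope. All proofs are in the Supplementary Material.

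\textbf{Notation.} We write $|x|$ for the Euclidean norm and $x_{[d]}$ for the first $d$ coordinates. For a matrix, $\|M\|_\op$ is the operator norm, $M^+$ the pseudo-inverse and $[M]_r$ a best rank-$r$ approximation. The standard normal density is $\phi$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\R^r,\phi)$. Put $k=\lceil\beta\rceil-1$. A function is $(\beta,K)$-H\"older if its derivatives up to order $k$ are bounded by $K$ and those of order $k$ are $(\beta-k)$-H\"older with constant $K$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $(r,\beta,\gamma,K,\alpha)$.

\section{Methodology}\label{sec:method}

\subsection{Predictive order and model classes}

Fix $r\ge2$, $\beta>0$, $\gamma\in[0,1]$, $K\ge1$ and $\alpha\in(0,1/2)$. We observe $n$ independent copies of $(X,Y)$ from \eqref{eq:model}, subject to four conditions.

\begin{enumerate}
\item[(F1)] (\textit{Loadings}) The entries of $B$ are bounded by $K$, and $p^{-1}B^\top B=\diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\le K$ and $\lambda_j-\lambda_{j+1}\ge1/K$, where $\lambda_{r+1}=0$.
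\item[(F2)] (\textit{Factors}) $\E f=0$ and $\E ff^\top=I$. The density of $f$ is $\rho\phi$, where $1/K\le\rho\le K$ and $|\rho(x)-\rho(y)|\le K|x-y|^\gamma$.
\item[(F3)] (\textit{Response}) $m$ is $(\beta,K)$-H\"older and $\E(Y^2\mid f,u)\le K$.
\item[(F4)] (\textit{Errors}) $\E u=0$, $\E uf^\top=0$, and $\E(|w^\top u|^q\mid f)\le K(1+|f|)^q$ for every unit vector $w$, where $q=4\beta+r+2$.
\end{enumerate}

Condition (F1) orders the factors by strength, as does Condition (D4') of Yu et al.\ (2026). Condition (F2) includes the Gaussian factors of their simulations, whereas their supplementary bounds use bounded factors. When $\gamma=0$, it imposes no smoothness.

Let $\cP_0$ be the class of all such models. For $J\in\{1,2,3\}$, split the predictors into $J$ consecutive blocks whose sizes differ by at most one, and write $X_{(t)}=B_{(t)}f+u_{(t)}$. Let $\cP_J\subset\cP_0$ consist of the models in which $f,u_{(1)},\dots,u_{(J)}$ are independent and $p^{-1}B_{(t)}^\top B_{(t)}\succeq I/K$ for each $t$. For $J=0$ we also set $X_{(1)}=X$.

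Under squared loss, the predictiveness gap and the predictive order are
\[
\Delta_d=\E\big[m(f)-\E\{m(f)\mid f_{[d]}\}\big]^2,\qquad d^*=\min\{d:\Delta_d=0\}.
\]
The number $r$ of factors is visible in the spectrum of $X$, and we treat it as known. The order $d^*$ may be any of $0,\dots,r$.

The \emph{minimax gap} $\Delta^*_J(n,p)$ is the infimum of those $\Delta>0$ for which some estimator satisfies $\Pr(\widehat d\ne d^*)\le\alpha$ in every model of $\cP_J$ with $d^*=0$ or $\Delta_{d^*-1}\ge\Delta$.

\subsection{Testing a candidate order}

Let $\beta>r/4$, and divide the sample into four parts of size $\lfloor n/4\rfloor$. The construction uses small constants $\zeta,\epsilon,\delta_0$ and large constants $C_0,C_1$, which are fixed in the proofs.

\subsubsection{Surrogate factors}

Let $\widehat\Sigma$ be the average of $XX^\top$ over the first part. For $J\le2$, put $\widehat M=\widehat\Sigma$. For $J=3$, obtain $\widehat M$ by replacing each diagonal block $\widehat\Sigma_{ss}$ with the symmetric part of
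\[
\widehat\Sigma_{st}\,[\widehat\Sigma_{vt}]_r^+\,\widehat\Sigma_{vs},\qquad\{s,t,v\}=\{1,2,3\}.
\]
The columns of $\widehat B$ are the $r$ leading unit eigenvectors of $\widehat M$, multiplied by the square roots of their eigenvalues. Define
\[
S=\widehat B_{(1)}^+X_{(1)},\qquad S'=\begin{cases}S,&J\le1,\\ \widehat B_{(2)}^+X_{(2)},&J\ge2.\end{cases}
\]

For $J\ge2$, the second part estimates the cumulants of the error in $S'$. Given a multi-index $a$ with $2\le|a|=j\le k$, list its coordinates, with multiplicity, as $i_1,\dots,i_j$. Let $\widehat\chi_a$ be the empirical joint cumulant of $(S'_{i_1}-S_{i_1},S'_{i_2},\dots,S'_{i_j})$, clipped to $[-C_0p^{-j/2},C_0p^{-j/2}]$. For $J\le1$, put $\widehat\chi_a=0$. On polynomials of degree at most $k$, define
\[
\widehat{\mathcal D}=\exp\Big(-\sum_{2\le|a|\le k}\widehat\chi_a\,\partial^a/a!\Big).
\]
The exponential series terminates on this space.

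\subsubsection{A coarse fit of the link}

Put $h=\delta^{1/(2\beta)}/\zeta$, $b=2\beta+r/8$ and $R=\{2b\log(1/h)\}^{1/2}$. For each $z\in\mathbb Z^r$ with $|z|\le R$, cut the unit cube centered at $z$ into congruent cubes of side
\[
1\big/\big\lceil h^{-1}\exp\{-7|z|^2/(16b)\}\big\rceil.
\]
These \emph{cells} widen in the tails, where data are scarce. Let $\cV\subset L_2(\phi)$ consist of the functions $g$ that agree on each cell $A$ with a polynomial $g_A$ of degree at most $k$ and vanish outside the cells. Define $\Pi_s\in\cV$ by $\langle\Pi_s,g\rangle=g(s)$. The corrected fitted value of $g$ at an observation is
\[
\widetilde g=\sum_A1\{S\in A\}\,(\widehat{\mathcal D}g_A)(S').
\]
For $J\le1$, this is just $g(S)$. For $J\ge2$, the surrogate $S$ serves as an instrument for $S'$.

Let $N=\lceil\log^2n\rceil$. From the third part, take disjoint batches $I_1,\dots,I_N$ of sizes $n_t=\lfloor n/\{10(N-t+1)^2\}\rfloor$. Starting from $g_0=0$, compute
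\begin{equation}\label{eq:iter}
g_t=g_{t-1}+\frac{\epsilon}{n_t}\sum_{i\in I_t}\Pi_{S_i}\big(Y_i-\widetilde g_{t-1,i}\big),
\end{equation}
and set $\widehat g=g_N$. The same recursion on the fourth part gives $\widehat g'$.

\subsection{Sequential selection}

Let $Q_dg=g-\int g(x)\phi(x_{d+1},\dots,x_r)\,dx_{d+1}\cdots dx_r$, with $Q_r=0$. This is the projection in $L_2(\phi)$ that removes functions of $x_{[d]}$. Define
\begin{equation}\label{eq:dhat}
\widehat T_d=\langle Q_d\widehat g,Q_d\widehat g'\rangle,\qquad \widehat d=\min\{d:\widehat T_d\le C_1\delta\}.
\end{equation}
If $\delta>\delta_0$, or if a step above is undefined, set $\widehat d=0$.

\begin{remark}
A heuristic explains the exponent $\kappa_1$. An independent error of variance $1/p$ shifts the regression by about $p^{-1}$ times the gradient of the log-density. A $\gamma$-H\"older density can make the component of this shift at scale $h$ as large as $p^{-1}h^{\gamma-1}$. A genuine $\beta$-smooth effect at that scale is at most $h^\beta$. The two balance at $h=p^{-1/(\beta+1-\gamma)}$. At finer scales the regression on the surrogate can be mostly artifact, so the selector does not refine its cells further as $n$ grows.
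\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{Bounds for overestimation and underestimation}

\begin{thm}[Upper bound]\label{thm:upper}
Let $r\ge2$, $\beta>r/4$ and $J\in\{0,1,2,3\}$. The tuning constants can be chosen, depending only on $(r,\beta,\gamma,K,\alpha)$, so that for all $n$, $p$ and every model in $\cP_J$, the selector \eqref{eq:dhat} satisfies
\[
\Pr\Big\{\widehat d\le d^*\ \text{ and }\ \Delta_{\widehat d}\le C\big(n^{-4\beta/(4\beta+r)}+p^{-\kappa_J}\big)\Big\}\ge1-\alpha.
\]
\end{thm}

No minimum gap is assumed. If $\Delta_{d^*-1}>C\delta$, the event in the theorem forces $\widehat d=d^*$.

\subsection{Lower bounds}

\begin{thm}[Lower bound]\label{thm:lower}
Let $r\ge2$, $\beta>0$ and $J\in\{0,1,2,3\}$. There are constants $K_0=K_0(r,\beta)$, $p_0$ and $c$ such that, for $K\ge K_0$ and $p\ge\max\{p_0,\log n\}$,
\[
\Delta_J^*(n,p)\ge c\big(n^{-4\beta/(4\beta+r)}+p^{-\kappa_J}\big).
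\]
If $\kappa_J<\beta$, then for every $p\ge p_0$ the class $\cP_J$ contains two models with the same law of $(X,Y)$, such that one has $d^*=1$ and $\Delta_0\ge c$, and the other has $d^*=2$ and $\Delta_1\ge cp^{-\kappa_J}$.
\end{thm}

Each class has its own obstruction. In $\cP_0$, the error can twist the factor space by $p^{-1/2}$. In $\cP_1$, part of the error can be absorbed into the factors, which turns a ripple in their density into a ripple in the link. In $\cP_2$, the principal axes are undetermined up to an angle of order $1/p$. In every class, oscillations of the link at scales below $p^{-1/2}$ can be blurred away.

\begin{remark}\label{rem:iid}
The pair used for $\cP_2$ has Gaussian factors, Gaussian errors and analytic links, so further smoothness does not remove the barrier $p^{-2}$. Complete independence can improve on three blocks by at most a logarithmic factor: even if $u\sim\mathcal N(0,I_p)$ and $B$ is known, gaps of order $(p\log n)^{-\beta}$ can be undetectable.
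\end{remark}

\subsection{The number of predictors needed}

Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the following.

\begin{cor}
Let $r\ge2$, $K\ge K_0$, $n\to\infty$ and $p\ge\log n$. If $\beta>r/4$, then
\[
\Delta^*_J(n,p)\asymp n^{-4\beta/(4\beta+r)}+p^{-\kappa_J},
\]
and $\Delta_J^*=O(n^{-1/2})$ if and only if $n^{1/(2\kappa_J)}=O(p)$. If $\beta<r/4$, then $\sqrt n\,\Delta_J^*\to\infty$, however fast $p$ grows.
\end{cor}

We finally turn to POD. For each $d$, it subtracts the mean held-out loss of the rule on $d_{\max}$ coordinates from that of the rule on $d$ coordinates. The two means use sets of $n/(2-\tau)$ observations that overlap in a proportion $\tau$. The difference is multiplied by $\{n/(2-\tau)\}^{1/2}/\widehat\nu_d$, where $\widehat\nu_d^2$ is $1-\tau$ times the sum of the two estimated loss variances. POD stops at the first $d$ for which the result is below the normal quantile $z_{1-\alpha}$.

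\begin{prop}\label{prop:pod}
Let $K\ge K_0$, and fix $d_{\max}>r$, $\tau\in[0,1)$ and the number of folds. There are models in $\cP_3$, with Gaussian factors and errors, $d^*=r$ and $\Delta_{r-1}\ge c$, for which the following holds. If POD uses squared loss, the population principal components and the exact conditional means of $Y$ given those components, then, as $n,p\to\infty$,
\[
\Pr(\widehat d_{\rm POD}>d^*)=1-\Phi\big(z_{1-\alpha}-c_*\sqrt n/p\big)+o(1),
\]
where $c_*=c_*(r,\tau)>0$ and $\Phi$ is the normal distribution function.
\end{prop}

In these models POD overestimates with probability tending to one when $p=o(\sqrt n)$. The component after the last factor helps to predict $Y$ because it removes noise from an earlier component, and a risk comparison counts this as a further dimension.

\section{Concluding remarks}\label{sec:end}

The size of the representation error does not by itself determine what can be learned about the predictive order. An error of size $p^{-1/2}$ limits the resolvable gap to anything from $p^{-1}$ to $p^{-\beta}$ for smooth links, depending on its relation to the factors and on the availability of independent replicates.

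The selector is designed to establish rates. Its constants are not calibrated for practice, and it needs the class parameters. The results do not cover adaptation to those parameters, weak factors, or factor densities outside (F2). We have no matching upper bound for $\beta\le r/4$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.}, 5, 111--150.
\item Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica}, 74, 1133--1150.
\item Chakraborty, S. and Dunson, D. (2026). Factor-assisted density estimation: When ambient dimension enables oracle rates. arXiv:2610.20944.
\item Chesher, A. (1991). The effect of measurement error. \emph{Biometrika}, 78, 451--462.
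\item Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. Preprint.
\item Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.}, 119, 2680--2694.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21, 1900--1925.
\item Farn\`e, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.
\item Gon\c{c}alves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{J. Econometrics}, 182, 156--173.
\item Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics}, 50, 273--295.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
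\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20, 69--76.
\item Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 52, 2851--2878.
\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18, 375--389.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13, 217--232.
\item Yu, Y., Wang, G., Liu, L. and Zou, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102, 315--323.
\end{list}}

\appendix
\numberwithin{equation}{section}
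\newpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

Section A proves the upper bound. Section B contains the lower-bound constructions, and Section C analyzes POD. Throughout, $\sigma=p^{-1/2}$.

\section{Proof of Theorem \ref{thm:upper}}

If $\delta>\delta_0$, the claim follows from $\Delta_0\le K^2$. We therefore assume that $\delta$ is small, so that $n$ and $p$ are large and $h$ is small. Until $\zeta\in(0,1)$ is fixed in Lemma~\ref{lem:stable}, the constants $c,C$ do not depend on it, although $\delta_0$ may.

Put $\eta=n^{-1/2}+p^{-1}1\{J\le2\}$. We have $\kappa_J\le\beta$, $4\beta+r>4$, and $\kappa_J\le2$ for $J\le2$. Hence
\begin{equation}\label{eq:scales}
\sigma+\eta\le3\zeta h,\qquad n\ge h^{-2\beta-r/2},\qquad \eta^{2\min(\beta,1)}\le C\delta\le Ch^{2\beta}.
\end{equation}

\subsection{The surrogates}

\begin{lemma}\label{lem:sur}
With probability at least $1-\alpha/2$ over the first two parts of the sample, the following holds after a change of signs of the factors. For a new observation,
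\[
S=Hf+e,\qquad S'=H'f+e',\qquad \|H-I\|_\op+\|H'-I\|_\op\le C\eta,
\]
where $e,e'$ have mean zero and $\E(|e|^q+|e'|^q\mid f)\le C\sigma^q(1+|f|)^q$. If $J=1$, then $e$ is independent of $f$. If $J\ge2$, then $f,e,e'$ are independent, and the cumulants $\chi_a$ of $e'$ satisfy $|\widehat\chi_a-\chi_a|\le C\eta$ for $2\le|a|\le k$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E XX^\top$. By (F1), (F2) and (F4), $\|\Sigma-BB^\top\|_\op\le C$ and $\E|X|^4\le Cp^2$. Markov's inequality for the squared Frobenius norm gives $\|\widehat\Sigma-\Sigma\|_\op\le Cpn^{-1/2}$ with probability at least $1-\alpha/4$. For $J\le2$, it follows that
\begin{equation}\label{eq:M}
\|\widehat M-BB^\top\|_\op\le Cp\eta.
\end{equation}
For $J=3$, each off-diagonal block $\Sigma_{st}=B_{(s)}B_{(t)}^\top$ has rank $r$ and nonzero singular values of order $p$. Moreover $\Sigma_{st}\Sigma_{vt}^+\Sigma_{vs}=B_{(s)}B_{(s)}^\top$. Matrices of equal rank satisfy
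\[
\|M_1^+-M_2^+\|_\op\le3\|M_1^+\|_\op\|M_2^+\|_\op\|M_1-M_2\|_\op
\]
(Wedin, 1973). Since $\|[\widehat\Sigma_{vt}]_r-\Sigma_{vt}\|_\op\le2\|\widehat\Sigma-\Sigma\|_\op$, we again obtain \eqref{eq:M}.

If a symmetric matrix is perturbed by $E$, each eigenvalue moves by at most $\|E\|_\op$. A unit eigenvector with eigengap $\lambda$ moves, up to sign, by at most $2^{3/2}\|E\|_\op/\lambda$ (Yu, Wang and Samworth, 2015, Corollary 1). Thus $\|\widehat B-B\|_\op\le C\sqrt p\,\eta$ after sign changes, which affect neither the class nor the gaps. Each $\widehat B_{(t)}$ then has full column rank and $\|\widehat B_{(t)}^+\|_\op\le C\sigma$. The claims about $H=\widehat B_{(1)}^+B_{(1)}$ and $e=\widehat B_{(1)}^+u_{(1)}$ follow, as do those about $H'$ and $e'$.

Let $J\ge2$. Cumulants add over independent vectors and are multilinear. The joint cumulant of $(S'_{i_1}-S_{i_1},S'_{i_2},\dots,S'_{i_j})$ therefore receives $\chi_a$ from $e'$, zero from $e$, and $O(\|H'-H\|_\op)$ from $f$. By Chebyshev's inequality, all the required empirical moments are within $Cn^{-1/2}$ of their means with probability at least $1-\alpha/4$. Choose $C_0$ so that $|\chi_a|\le C_0\sigma^{|a|}$. Clipping then cannot increase the error.
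\end{proof}

From now on we condition on the first two parts and on this event. Put $F=Hf$, let $\pi$ be its density, and let $m_H(x)=m(H^{-1}x)$. Then $m(f)=m_H(F)$, the function $m_H$ is $(\beta,C)$-H\"older, and by \eqref{eq:scales},
\begin{equation}\label{eq:mH}
\|m_H-m\|\le C\eta^{\min(\beta,1)}\le Ch^\beta.
\end{equation}

\subsection{The cells}

For a cell $A$, write $x_A$ for its center, $h_A$ for its side and $\mu_A=\int_A\phi$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] $ch(1+|x_A|)\le h_A\le h^{1/8}$ and $\dim\cV\le Ch^{-r}$.
\item[(b)] $\sum_A\mu_Ah_A^{2\beta}+(1-\sum_A\mu_A)\le Ch^{2\beta}$.
\item[(c)] $\min_A\mu_A\ge h^{s}$ for a constant $s<2\beta+r/2$. In particular, $n\min_A\mu_A\ge n^c$.
\item[(d)] If $\dist(x,A)\le t\le1/R$, then $\pi(x)\asymp\phi(x)\asymp\mu_Ah_A^{-r}$ and
\[
|\pi(x)-\pi(x_A)|\le C\mu_Ah_A^{-r}(1+|x_A|)(h_A+t)^\gamma.
\]
\end{enumerate}
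\end{lemma}

\begin{proof}
In the unit cube at $z$, the side $h_A$ is between one half and one times $h\exp\{7|z|^2/(16b)\}\le h^{1/8}$. This gives the bounds on $h_A$, and summing $h_A^{-r}$ over $z$ bounds the number of cells.

That unit cube has Gaussian mass at most $C\exp(-|z|^2/2+C|z|)$, and $2\beta\cdot7/(16b)<1/2$. This bounds the first sum in (b). The cells cover the ball of radius $R-\sqrt r$, whose complement has mass $h^{b-o(1)}\le h^{2\beta}$.

If $|z|^2=\theta R^2$ with $\theta\in[0,1]$, then $\mu_A\ge h^{r(1-7\theta/8)+b\theta+o(1)}$, uniformly as $h\to0$. The exponent is at most $\max\{r,2\beta+r/4\}+o(1)$, and this maximum is below $2\beta+r/2$ because $\beta>r/4$. Together with \eqref{eq:scales}, this gives (c).

For (d), use $\pi(x)=(\rho\phi)(H^{-1}x)/|\det H|$, the bounds $\eta R^2\le1$ and $h_AR\le1$, the identity $\nabla\log\phi(x)=-x$, and (F2).
\end{proof}

For $g\in\cV$, put $M_A=\mu_A^{-1/2}\|g1_A\|$. Rescaling $A$ to a unit cube and using equivalence of norms on polynomials, we get
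\begin{equation}\label{eq:poly}
|\partial^ag_A(x)|\le CM_Ah_A^{-|a|}\{1+\dist(x,A)/h_A\}^k,\qquad x\in\R^r.
\end{equation}

\subsection{Stability and bias}

Let $v=|S-F|+|S'-F|$.

\begin{lemma}\label{lem:stable}
For real $0\le j\le2k+2$,
\begin{equation}\label{eq:mom}
\E\big[1\{S\in A\}(v/h_A)^j\big]\le C\zeta^j\mu_A.
\end{equation}
If $\zeta$ is small enough, then for all $g\in\cV$,
\[
\E g(S)^2+\E\widetilde g^2\le C\|g\|^2,\qquad \E\{g(S)\widetilde g\}\ge c\|g\|^2.
\]
\end{lemma}

\begin{proof}
Condition on $F=x$, and put $w=\zeta h(1+|x|)$ and $t=\dist(x,A)$. Lemma~\ref{lem:sur} and \eqref{eq:scales} give $\E(v^q\mid F=x)\le Cw^q$. Since $S\in A$ implies $v\ge t$,
\[
\E[1\{S\in A\}v^j\mid F=x]\le Cw^j\min(1,w/t)^{q-j}.
\]
Note that $q-j>2\beta+r$. Where $t\le1/R$, we have $w\le C\zeta h_A$ and $\pi(x)\le C\mu_Ah_A^{-r}$. As $\int\min(1,h_A/t)^{q-j}dx\le Ch_A^r$, this region contributes at most $C(\zeta h_A)^j\mu_A$. The remaining region contributes at most
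\[
C(\zeta h)^j(hR)^{q-j}\,\E(1+|F|)^q\le C(\zeta h_A)^j\mu_A,
\]
by Lemma~\ref{lem:cells}(c). This proves \eqref{eq:mom}.

The case $j=0$ and \eqref{eq:poly} give $\E g(S)^2\le C\|g\|^2$. Put $g^\circ=\sum_A1\{S\in A\}g_A(F)$. By \eqref{eq:poly} and $|\widehat\chi_a|\le C_0\sigma^{|a|}$, on $\{S\in A\}$ we have
\[
|g(S)-g^\circ|+|\widetilde g-g^\circ|\le CM_A(\zeta+v/h_A)(1+v/h_A)^k.
\]
By \eqref{eq:mom}, both $g(S)$ and $\widetilde g$ are thus within $C\zeta\|g\|$ of $g^\circ$ in root mean square.

If $x$ lies in the cube concentric with $A$ of half its side, Markov's inequality gives $\Pr(S\in A\mid F=x)\ge1-C\zeta\ge1/2$. Lemma~\ref{lem:cells}(d) and equivalence of norms then give $\E(g^\circ)^2\ge c\|g\|^2$. Hence $\E\{g(S)\widetilde g\}\ge(c-C\zeta)\|g\|^2$. Fix $\zeta$ small enough.
\end{proof}

Let $g^*\in\cV$ have as its pieces $g_A^*$ the Taylor polynomials of $m_H$ of degree $k$ at the points $x_A$. Lemma~\ref{lem:cells}(b) and \eqref{eq:mH} give $\|g^*-m\|\le Ch^\beta$.

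\begin{lemma}\label{lem:bias}
For all $g\in\cV$, $\ |\E\{g(S)(Y-\widetilde{g^*})\}|\le Ch^\beta\|g\|$.
\end{lemma}

\begin{proof}
We may replace $Y$ by $m_H(F)$. On $\{S\in A\}$, we have $|m_H(F)-g_A^*(F)|\le C(h_A+v)^\beta$. By \eqref{eq:mom}, Lemma~\ref{lem:cells}(b) and Cauchy--Schwarz, this difference contributes at most $Ch^\beta\|g\|$. It remains to bound
\[
W=\sum_A\E\big[1\{S\in A\}\,g(S)\{g_A^*(F)-\widetilde{g^*}\}\big].
\]
If $\beta\le1$, the pieces are constants and $W=0$. Let $\beta>1$. All derivatives of $g_A^*$ at $x$ are bounded by $C\{1+\dist(x,A)\}^k$.

\emph{Case $J=0$.} The difference in braces is at most $C|e|(1+|e|)^k$. Thus $|W|\le C\sigma\|g\|$, and $\sigma^2=p^{-\kappa_0}\le h^{2\beta}$.

\emph{Case $J\ge2$.} For a polynomial $P$ of degree at most $k$, the relation between moments and cumulants gives
\[
\E(\widehat{\mathcal D}P)(x+e')=\exp\Big\{\sum_{2\le|a|\le k}(\chi_a-\widehat\chi_a)\partial^a/a!\Big\}P(x).
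\]
Apply this conditionally on $(f,e)$, with $x=H'f$. On $\{S\in A\}$, we obtain
\[
|\E(\widetilde{g^*}\mid f,e)-g_A^*(F)|\le C\eta(1+|e|+|f|)^{k+1}.
\]
Hence $|W|\le C\eta\|g\|\le Ch^\beta\|g\|$.

\emph{Case $J=1$.} Put $\Psi_A=1_Ag_A\nabla g_A^*$ and $\Psi=\sum_A\Psi_A$. Expand $g_A^*(F)$ about $S=F+e$. Since $e$ is centered and independent of $F$, we have $\E\{e^\top\Psi(F)\}=0$, and so
\[
W=-\E\big[e^\top\{\Psi(F+e)-\Psi(F)\}\big]+O(\sigma^2\|g\|).
\]
Both $\Psi(S)$ and $\Psi(F)$ have second moment at most $C\|g\|^2$. The event $|e|>1/R$ therefore contributes at most $C(\sigma^qR^{q-2})^{1/2}\|g\|\le Ch^\beta\|g\|$.

Now fix a value $e=y$ with $|y|\le1/R$. The function $\Psi_A$ is bounded by $CM_A$, and its gradient inside $A$ is bounded by $CM_A/h_A$. Its total variation, including the jumps on the faces of $A$, is thus at most $CM_Ah_A^{r-1}$. Consequently,
\[
\int|\Psi_A(x+y)-\Psi_A(x)|\,dx\le CM_Ah_A^{r-1}|y|.
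\]
The difference $\Psi_A(\cdot+y)-\Psi_A$ has Lebesgue integral zero, so we may replace $\pi$ by $\pi-\pi(x_A)$ when integrating it. Lemma~\ref{lem:cells}(d) yields
\[
\Big|\int\{\Psi_A(x+y)-\Psi_A(x)\}\pi(x)\,dx\Big|\le CM_A\mu_A(1+|x_A|)\,|y|\,(h_A+|y|)^\gamma/h_A.
\]
Multiply by $|y|$, average over $e$, and use $\sigma\le Ch_A$ and $h_A^{\gamma-1}\le Ch^{\gamma-1}$. The sum over cells is at most
\[
C\sigma^2h^{\gamma-1}\sum_A\|g1_A\|\,\mu_A^{1/2}(1+|x_A|)\le C\sigma^2h^{\gamma-1}\|g\|.
\]
Finally, $h^{2\beta}\ge p^{-2\beta/(\beta+1-\gamma)}$ gives $\sigma^2\le\sigma^2h^{\gamma-1}\le h^\beta$.
\end{proof}

\subsection{Completion of the proof}

Define the operator $G$ on $\cV$ by $Gg=\E(\Pi_S\widetilde g)$. It acts on each cell separately. Lemma~\ref{lem:stable} gives $\|G\|_\op\le C$ and $\langle g,Gg\rangle\ge c\|g\|^2$. For a small constant $\epsilon$, there is therefore a constant $\vartheta\in(0,1)$ with $\|I-\epsilon G\|_\op\le\vartheta$. The recursion \eqref{eq:iter} reads
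\[
g_t=(I-\epsilon G)g_{t-1}+\epsilon\,\E(\Pi_SY)+\epsilon\,\xi_t,
\]
where the $\xi_t$ are martingale differences.

\emph{Mean.} Lemma~\ref{lem:bias} says that $\|\E(\Pi_SY)-Gg^*\|\le Ch^\beta$. With $\bar g=\E g_N$, we get
\begin{equation}\label{eq:mean}
\|\bar g-m\|\le\vartheta^N\|g^*\|+Ch^\beta\le Ch^\beta.
\end{equation}
Also, \eqref{eq:poly} and \eqref{eq:mom} give $\|1_A\E(\Pi_SY)\|\le C\mu_A^{1/2}$. Applying the contraction on one cell shows that $\|1_A\E g_t\|\le C\mu_A^{1/2}$ for all $t$.

\emph{Variance.} Let $V_t=\sup\{\var\langle g,g_t\rangle:g\in\cV,\|g\|=1\}$. The polynomials on one cell form a space of bounded dimension, so $\E\|1_Ag_t\|^2\le C(\mu_A+V_t)$. For $\|g\|=1$, (F3), \eqref{eq:poly} and Lemma~\ref{lem:stable} give
\[
n_t\E\langle g,\xi_t\rangle^2\le\E\{g(S)^2(Y-\widetilde g_{t-1})^2\}\le C\sum_AM_A^2\big(\mu_A+\E\|1_Ag_{t-1}\|^2\big)\le C+\frac{CV_{t-1}}{\min_A\mu_A}.
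\]
By Lemma~\ref{lem:cells}(c), $n_t\min_A\mu_A\ge cn^c/\log^4n$. For large $n$, it follows that
\[
V_t\le\Big(\vartheta^2+\frac{C}{n_t\min_A\mu_A}\Big)V_{t-1}+\frac C{n_t}\le\vartheta V_{t-1}+\frac C{n_t}.
\]
Hence $V_N\le Cn^{-1}\sum_{j\ge1}j^2\vartheta^{j-1}\le C/n$.

\emph{The statistics.} The fits $\widehat g$ and $\widehat g'$ are conditionally independent copies of $g_N$. Thus $\E\widehat T_d=\|Q_d\bar g\|^2$ and
\[
\var\widehat T_d\le2V_N\|Q_d\bar g\|^2+V_N^2\dim\cV\le C\big(\delta\|Q_d\bar g\|^2+\delta^2\big),
\]
where we used $h^{-r}n^{-2}\le h^{4\beta}\le C\delta^2$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
\[
\big|\widehat T_d-\|Q_d\bar g\|^2\big|\le\tfrac12\|Q_d\bar g\|^2+C\delta\qquad\text{for all }d\le r.
\]
Since $Q_{d^*}m=0$, \eqref{eq:mean} gives $\widehat T_{d^*}\le C_1\delta$ for a large enough $C_1$. Hence $\widehat d\le d^*$. In the other direction, $\widehat T_{\widehat d}\le C_1\delta$ implies $\|Q_{\widehat d}\,m\|^2\le C\delta$. By (F2), $\Delta_d\le K\|Q_dm\|^2$ for every $d$, which completes the proof.\qed

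\section{Proof of Theorem \ref{thm:lower}}

An estimator with error probability at most $\alpha$ under two mixtures of models with different orders requires their $n$-sample laws to be at total variation distance at least $1-2\alpha$. Each construction below violates this requirement.

Let $\Lambda=\diag(r,r-1,\dots,1)$. For each block, choose a matrix $U_t$ with bounded entries and $U_t^\top U_t=pI_r$, by making its columns constant on disjoint, nearly equal groups of rows. Unless stated otherwise, $B_{(t)}=U_t(\Lambda/J)^{1/2}$, with one block used when $J=0$. The vector $u^0\sim\mathcal N(0,I_p)$ is independent of everything else. The response takes values $\pm1$, so its conditional law is determined by its conditional mean.

We repeatedly use the following fact. If $\omega\ge1$ and the derivatives of order $j\le k+1$ of a function are bounded by $C\omega^{j-\beta}$, then the function is $(\beta,C')$-H\"older. The class bounds verified below depend only on $r$ and $\beta$, and they determine $K_0$.

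\subsection{The sampling term}\label{sec:B1}

Let $f\sim\mathcal N(0,I)$ and $u=u^0$, and reveal $f$ to the estimator. Cut $[0,1]^r$ into cubes of side $h=1/\lceil n^{2/(4\beta+r)}\rceil$ with lower corners $x_j$. Take a nonzero $\psi\in C_c^\infty((0,1)^r)$ with $\int\psi\,dx_r\equiv0$. Compare $m=0$ with the uniform mixture, over signs $s_j=\pm1$, of
\[
m_s(x)=c_1h^\beta\sum_js_j\,\psi\{(x-x_j)/h\}.
\]
On $[0,1]^r$ with Lebesgue measure, $m_s$ is orthogonal to every function of $x_{[r-1]}$. So $m_s$ has order $r$ and $\Delta_{r-1}\ge cc_1^2h^{2\beta}$. With $s'$ an independent copy of $s$, the chi-squared divergence satisfies
\[
1+\chi^2=\E(1+\langle m_s,m_{s'}\rangle)^n\le\E e^{n\langle m_s,m_{s'}\rangle}\le\exp(Cc_1^4n^2h^{4\beta+r})\le\exp(Cc_1^4).
\]
Taking $c_1$ small gives $\Delta_J^*\ge cn^{-4\beta/(4\beta+r)}$ for every $J$.

\subsection{Blurring: the term $p^{-\beta}$}\label{sec:B2}

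Since $\cP_1\subset\cP_0$, we may take $J\ge1$. Let $\xi_1,\dots,\xi_J$ be independent with density $\nu(x)\propto\{\sin(x/2L)/x\}^{2L}$, where $L$ is an integer with $2L>q+1$. This density is symmetric, has a finite $q$th moment, and has Fourier transform supported in $[-1,1]$.

Let $f\sim\mathcal N(0,I)$, and let $u_{(t)}$ be $u^0_{(t)}$ plus $\sigma\xi_t$ times the first column of $B_{(t)}$. Then (F4) holds. Compare $m=0$ with
\[
m(x)=\omega^{-\beta}\cos(\omega x_1),\qquad\omega=12\sqrt p.
\]
The latter has order one and $\Delta_0\ge cp^{-\beta}$.

The vector $X$ is a function of $f_1+\sigma\xi_1$, the differences $w_t=\xi_t-\xi_1$, and variables independent of $(f_1,\xi_1,\dots,\xi_J,Y)$. Given $w$, the density of $\xi_1$ is proportional to $\prod_t\nu(\cdot+w_t)$. The conditional density $\nu_w$ of $\sigma\xi_1$ therefore has Fourier transform supported in $[-3\sqrt p,3\sqrt p]$. The total variation distance for one observation is at most $\E\|(m\phi)*\nu_w\|_{L_1(\R)}$, with $m$ and $\phi$ now univariate.

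Let $\Xi$ be a function whose Fourier transform is a fixed smooth cutoff, dilated to equal one on $[-3\sqrt p,3\sqrt p]$ and zero outside $[-6\sqrt p,6\sqrt p]$. Then $\nu_w=\Xi*\nu_w$, so the distance is at most $\|U\|_{L_1}$, where $U=(m\phi)*\Xi$. The transform of $m\phi$ at $t$ is $\omega^{-\beta}\{e^{-(t-\omega)^2/2}+e^{-(t+\omega)^2/2}\}/2$. By Cauchy--Schwarz and Plancherel's theorem,
\[
\|U\|_{L_1}\le C\big(\|\mathcal FU\|_{L_2}+\|(\mathcal FU)'\|_{L_2}\big)\le Cpe^{-18p},
\]
where $\mathcal F$ denotes the Fourier transform. Since $n\le e^p$, the $n$-sample distance is at most $Cpe^{-17p}$, which is below $1-2\alpha$ for $p\ge p_0$. Thus $\Delta_J^*\ge cp^{-\beta}$.

For Remark~\ref{rem:iid}, take $u=u^0$ and $\omega^2=4(1+rp)\log n$ instead. Given $X$, the factor $f_1$ is normal with variance $1/(1+rp)$. Hence $|\E(\cos\omega f_1\mid X)|\le n^{-2}$, and the $n$-sample distance is at most $1/n$.

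\subsection{Twisting: the term $p^{-1}$ in $\cP_0$}\label{sec:B3}

Let $f\sim\mathcal N(0,I)$ and $Z=f_1^2+f_2^2$. Choose a nonzero $\psi\in C_c^\infty(0,\infty)$ with $|\psi|\le1$ and $\E\{Z\psi(Z)\}=0$. Let $T$ rotate $(x_1,x_2)$ through the angle
\[
\theta(x)=\arcsin\{\sigma\psi(x_1^2+x_2^2)\}
\]
and fix the other coordinates. In polar coordinates one sees that $f'=T(f)$ is standard normal. Averaging over the polar angle and using $\E\{Z\sin\theta(f)\}=0$ gives
\[
\E f'f^\top=D=\diag(d_0,d_0,1,\dots,1),\qquad d_0=\tfrac12\E\{Z\cos\theta(f)\}=1-O(\sigma^2).
\]
Let $X=Bf'+u^0$ and $\E(Y\mid f,u^0)=\sin f_1$. This pair $(X,Y)$ has two descriptions.

In the first, the factors are $f$, the loadings are $BD$, and the error is $u=B(f'-Df)+u^0$. This error is centered and uncorrelated with $f$. It satisfies (F4), because $|f'-Df|\le C\sigma(1+|f|)$. The link is $\sin x_1$, so $d^*=1$ and $\Delta_0\ge c$.

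In the second, the factors are $f'$, the loadings are $B$, and the error is $u^0$. The link is
\[
m'(x)=\sin\{x_1\cos\theta(x)+x_2\sin\theta(x)\}=\sin x_1+\sigma\psi(x_1^2+x_2^2)\,x_2\cos x_1+O(\sigma^2),
\]
uniformly in $x$. Its derivatives of each order are bounded uniformly in $p\ge4$. The term of order $\sigma$ is odd in $x_2$, and hence orthogonal to functions of $x_1$. So $d^*=2$ and $\Delta_1\ge c/p$.

\subsection{Absorption: the term $p^{-2\beta/(\beta+1-\gamma)}$ in $\cP_1$}\label{sec:B4}

Suppose $\beta>1+\gamma$, which is equivalent to $\kappa_1<\beta$. Put
\[
\omega=p^{1/(\beta+1-\gamma)},\qquad a=\omega^{-\gamma}/8,\qquad g(x)=\cos\omega x-e^{-\omega^2/2}.
\]
Then $\sigma\omega\le1$ and $a\sigma^2\omega=\omega^{-\beta}/8$. Let $f$ have density $\rho\phi$, where $\rho(x)=1+ag(x_1)g(x_2)$. Under the normal law, $g$ is orthogonal to $1$ and $x$. So $\rho\phi$ is a density with mean zero and identity covariance. Also $1/2\le\rho\le3/2$ and
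\[
|\rho(x)-\rho(y)|\le C\omega^{-\gamma}\min(1,\omega|x-y|)\le C|x-y|^\gamma,
\]
so (F2) holds.

Let $\xi\sim\mathcal N(0,I_r)$ be independent of $f$, and put $s=(1-\sigma^2)^{1/2}$. Define
\[
f'=sf+\sigma\xi,\qquad X=Bf'+u^0,\qquad\E(Y\mid f,\xi,u^0)=\sin f_1.
\]
In the first description, the factors are $f$, the loadings are $sB$, and the error is $\sigma B\xi+u^0$. This error is Gaussian, independent of $f$, and has covariance at most $(r+1)I$. The model lies in $\cP_1$, with $d^*=1$ and $\Delta_0\ge c$.

In the second description, the factors are $f'$, the loadings are $B$, the error is $u^0$, and the link is $m'(x)=\E(\sin f_1\mid f'=x)$. To compute it, let $P\psi(x)=\E\psi(sx+\sigma\xi_1)$ for univariate $\psi$. If $f$ were standard normal, its law given $f'=x$ would be $\mathcal N(sx,\sigma^2I)$. Changing measure by $\rho$ shows that $f'$ has density $\rho'\phi$ and that
\[
\rho'(x)=1+aPg(x_1)Pg(x_2),\qquad m'(x)=(P\sin)(x_1)+\frac{a\,\varphi(x_1)\,Pg(x_2)}{\rho'(x)},
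\]
where $\varphi=P(g\sin)-Pg\cdot P\sin$. Explicitly, $(P\sin)(x)=e^{-\sigma^2/2}\sin sx$ and
\begin{align*}
Pg(x)&=e^{-\sigma^2\omega^2/2}\cos(\omega sx)-e^{-\omega^2/2},\\
\varphi(x)&=-\tfrac12e^{-\sigma^2(1+\omega^2)/2}\Big[(1-e^{-\sigma^2\omega})\sin\{(\omega+1)sx\}+(e^{\sigma^2\omega}-1)\sin\{(\omega-1)sx\}\Big].
\end{align*}
The vector $f'$ has mean zero and identity covariance, and $\rho'$ obeys the same bounds as $\rho$. Both coefficients in $\varphi$ are of order $\sigma^2\omega$. The derivatives of order $j$ of the second term of $m'$ are therefore $O(a\sigma^2\omega^{1+j})=O(\omega^{j-\beta})$. Thus this model also lies in $\cP_1$.

It remains to bound its gap. For fixed $x_1$, the map $y\mapsto y/\{1+aPg(x_1)y\}$ has derivative at least $4/9$ on $[-2,2]$. Since $\rho'\ge1/2$,
\[
\Delta_1\ge\tfrac12\|Q_1m'\|^2\ge c\,a^2\,\E\{\varphi(\xi_1)^2\}\,\var\{Pg(\xi_1)\}.
\]
The variance is at least $c$, because $\sigma\omega\le1$ and $\omega\ge1$. The two coefficients in $\varphi$ have the same sign, and for $t,t'\ge0$,
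\[
\E(\sin t\xi_1\sin t'\xi_1)=\tfrac12\big\{e^{-(t-t')^2/2}-e^{-(t+t')^2/2}\big\}\ge0.
\]
So $\E\varphi(\xi_1)^2\ge c\sigma^4\omega^2$. Hence $d^*=2$ and $\Delta_1\ge c\omega^{-2\beta}=cp^{-\kappa_1}$.

\subsection{Rotation: the term $p^{-2}$ in $\cP_2$}\label{sec:B5}

Let $E$ be the $r\times r$ matrix with ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. Put $\Lambda_1=\Lambda/2+E/4$, $\Lambda_2=\Lambda/2-E/4$ and $B_{(t)}=U_t\Lambda_t^{1/2}$. The first model has $f\sim\mathcal N(0,I)$, $u=u^0$ and link $\sin x_1$. It has $d^*=1$ and $\Delta_0\ge c$.

For the second, let $\Gamma=\diag(1,1+c_1/p,1,\dots,1)$, and use the loadings $\bar B_{(1)}=B_{(1)}\Gamma$ and $\bar B_{(2)}=B_{(2)}\Gamma^{-1}$. Give the two blocks independent centered Gaussian errors with covariances
\[
I+B_{(t)}B_{(t)}^\top-\bar B_{(t)}\bar B_{(t)}^\top.
\]
Their eigenvalues lie in $[1/2,3/2]$ for small $c_1$. Keep $f$ and the link unchanged. The diagonal blocks of the covariance of $X$ are preserved by construction, and the off-diagonal block is $B_{(1)}\Gamma\Gamma^{-1}B_{(2)}^\top=B_{(1)}B_{(2)}^\top$. The first column of the loadings is also preserved. The Gaussian vector $(X,f_1)$ thus has the same law in both models, and so does $(X,Y)$.

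The matrix $p^{-1}\bar B^\top\bar B=\Gamma\Lambda_1\Gamma+\Gamma^{-1}\Lambda_2\Gamma^{-1}$ differs from $\Lambda$ by $O(1/p)$, and only in its upper $2\times2$ block. Its $(1,2)$ entry is
\[
\tfrac14\{(1+c_1/p)-(1+c_1/p)^{-1}\}\asymp1/p.
\]
It is therefore diagonalized by a rotation $O$ of the first two coordinates through an angle $\theta$ with $|\theta|\asymp1/p$. With loadings $\bar BO$ and factors $O^\top f\sim\mathcal N(0,I)$, the second model lies in $\cP_2$. Its link is $\sin(x_1\cos\theta-x_2\sin\theta)$. A direct Gaussian calculation gives
\[
\Delta_1=\tfrac12\big(1-e^{-\sin^2\theta}\big)+\tfrac12e^{-2}\big(e^{\sin^2\theta}-1\big)\ge cp^{-2},
\]
and $d^*=2$.

\medskip
Section~\ref{sec:B1} supplies the first term of the theorem. Section~\ref{sec:B2} supplies the second term when $\kappa_J=\beta$. When $\kappa_J<\beta$, Sections~\ref{sec:B3}--\ref{sec:B5} supply it, together with the identical laws. The maximum of the two terms is at least half their sum.\qed

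\section{Proof of Proposition \ref{prop:pod}}

Take the three-block loadings $B_{(t)}=U_t(\Lambda/3)^{1/2}$ of Section B. Let $w$ be the unit vector that is proportional to the first column of $B$ on block one and is zero elsewhere. With $f,u^0,\xi,\varepsilon$ independent and standard normal, set
\[
u=u^0+\xi w,\qquad Y=\sum_{j=1}^r\sin f_j+\varepsilon.
\]
This model lies in $\cP_3$, after enlarging $K_0$ if necessary. It has $d^*=r$ and $\Delta_{r-1}\ge c$.

Let $b_1$ be the normalized first column of $B$. Then $w=(b_1+\sqrt2\,b')/\sqrt3$ for a unit vector $b'$ orthogonal to all columns of $B$. The plane spanned by $b_1$ and $b'$ is invariant under $\E XX^\top$, which acts on it as
\[
\begin{pmatrix}rp+4/3&\sqrt2/3\\ \sqrt2/3&5/3\end{pmatrix}.
\]
The other eigenvalues are $(r-1)p+1,\dots,p+1$ and $1$. The smaller eigenvalue of the displayed matrix tends to $5/3$, so it belongs to principal component $r+1$. The corresponding unit eigenvector has $b_1$-coordinate of absolute value $\{1+o(1)\}\sqrt2/(3rp)$. This component is independent of $f_2,\dots,f_r$. All later components are independent of $Y$ and the first $r+1$ components.

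Write $M$ for the conditional mean of $f_1$ given the first $r$ components, and $M+D$ for that given the first $r+1$. These are Gaussian, $D$ is independent of the first $r$ components, $\E M^2\to1$, and
\[
\E D^2=\{1+o(1)\}\cdot rp\cdot\frac{2}{9r^2p^2}\cdot\frac35=\frac{2+o(1)}{15rp}.
\]
The conditional mean of $\sin f_1$ given $r+1$ components is $\{1+O(1/p)\}\sin(M+D)$, with a nonrandom prefactor. The risk difference between the exact rules on $r$ and $d_{\max}$ components is therefore
\[
\{1+o(1)\}\,\E\var\{\sin(M+D)\mid M\}=\{1+o(1)\}\,\E(\cos^2f_1)\,\E D^2=\frac{c_r+o(1)}{p},
\]
where $c_r=2\E(\cos^2f_1)/(15r)$.

The loss of each of these two rules equals $\varepsilon^2$ plus a term of root mean square $O(p^{-1/2})$. POD's contrast at $d=r$ is thus the sum of the risk difference, the same contrast formed from the $\varepsilon_i^2$, and an $O_P\{(np)^{-1/2}\}$ remainder. Also $\widehat\nu_r^2\to2(1-\tau)\var(\varepsilon^2)=4(1-\tau)$ in probability. By the central limit theorem, POD's statistic at $d=r$ is
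\[
Z_n+\{c_*+o_P(1)\}\frac{\sqrt n}{p},\qquad Z_n\rightsquigarrow\mathcal N(0,1),\qquad c_*=\frac{c_r}{2\sqrt{(1-\tau)(2-\tau)}}.
\]
For $d<r$, the risk difference is bounded away from zero and the loss variances are bounded, so the statistic diverges in probability. Up to an event of vanishing probability, POD thus overestimates exactly when it rejects at $d=r$. The stated formula holds along every subsequence on which $\sqrt n/p$ converges in $[0,\infty]$, and hence along the whole sequence.\qed

\end{document}
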